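# Semiglobal Parameter Estimation-Based Observers of Any Finite Smoothness Exist for Generic Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter estimation-based observer expresses the state through the state of a filter and a constant unknown vector. The original design assumes that a partial differential equation is solvable and that a consistent estimator exists. We replace both hypotheses by a finite multiplicity condition, which an open and dense set of smooth systems satisfies with no excitation requirement. The setting is semiglobal: the state stays in a known compact set, the input has a known bound, finitely many of its derivatives have known bounds on a short initial interval, and the filter has a prescribed initial state. For every finite $r$ we construct a finite-dimensional, time-invariant filter of class $C^r$ that represents the state exactly and linearly in a constant vector. The resulting observer converges if and only if the system is detectable under the applied input. Its state may be unbounded. A uniformly bounded observer that is exact after a fixed time exists if and only if a uniform interval observability inequality holds. Examples show that, in general, the representation can be neither infinitely smooth nor bounded.

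## 1. Introduction

Parameter estimation-based observers (PEBO) were introduced by Ortega, Bobtsov, Pyrkin and Aranovskiy [1]. Their main result rests on two assumptions. The first is that the partial differential equation (PDE)

$$\frac{\partial\phi}{\partial x}f_x(x,y,u)+\frac{\partial\phi}{\partial y}f_y(x,y,u)=h(y,u)$$

has a solution that is left invertible in the unmeasured state $x$. Integration of $h$ then gives the state up to a constant vector. The second is that this vector can be estimated consistently.

Later work has followed two routes. Generalized PEBO [2] applies to systems transformable to state-affine form, for which observability on an interval is enough [3]. An immersion procedure [4] enlarges this class, but it needs matching equations to be solved. The closest general existence result is due to Yi, Fang and Ortega [5]. Building on [6], they solve a time-varying PDE under backward distinguishability. They also identify the parameter by batch minimization when an observability map is an injective immersion at one instant. Their transformation is defined through the backward flow, so for a controlled plant its evaluation requires the whole past input.

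This paper shows that *one finite-dimensional filter, designed without knowing the input, gives an exact linear re-parametrization of a generic nonlinear system*. The price is that bounds on the state and on the input must be known and that the filter has a prescribed initial state. The re-parametrization needs no normal form, rank condition or distinguishability. It remains valid for inputs under which the system is unobservable, so the missing information may arrive arbitrarily late.

The main idea is to reduce every nonlinear function of the initial state to a polynomial, modulo equations that the data impose on that state. These equations degenerate at the initial time. We therefore first solve the PDE approximately, to such a high order that the degeneracy does not affect $r$ derivatives of the filter.

Several ingredients are borrowed. Finite multiplicity and the preparation theorem were brought into observer theory by Jouan and Gauthier [7]. Lemma 1 is an elimination in the spirit of Sussmann's product expansion [8]. Estimating derivatives from integrals over a growing window is the principle of algebraic differentiators [9], and a singularity at the initial time also occurs in modulating-function observers [10]. The estimator of Proposition 2 uses Pincus's formula for a minimizer [11]. Proposition 3 is an analogue of the classical genericity of finite maps [12].

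Section 2 contains the main result, which is discussed in Section 3. Section 4 establishes its limits, Section 5 gives examples and Section 6 concludes.

## 2. Problem Formulation and Main Result

### 2.1. Observer design problem

As in [1], the output is part of the state. Consider

$$\dot X=f(X,u),\qquad X=\operatorname{col}(x,y)\in\mathbb R^n,\qquad y=SX,\qquad u\in\mathbb R^m, \tag{1}$$

where $n\ge2$, $S$ selects the measured coordinates and $f$ is smooth, meaning $C^\infty$. The solution issued from $\theta$ is denoted by $X_\theta$ and its output by $y_\theta$. The true initial state is $\theta_*$.

Fix a closed ball $K_0$ of positive radius, a compact set $K\supset K_0$, an integer $k\ge1$, numbers $L>0$ and $t_0\in(0,1]$, and a compact set $\mathbb U\subset\mathbb R^{mk}$. Let $\mathcal U$ be the set of measurable inputs such that:

- $|u(t)|\le L$ and $X_\theta(t)\in K$ for all $t\ge0$ and $\theta\in K_0$;
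- on $[0,t_0]$ the input is $C^k$, with derivatives up to order $k$ bounded by $L$;
- the vector $U:=\operatorname{col}(u(0),\dots,u^{(k-1)}(0))$ belongs to $\mathbb U$.

After multiplication by a cutoff equal to one near $K$, we may suppose that $f$ vanishes for large $|X|$. We look for observers

$$\dot\xi=F(\xi,y,u),\qquad \xi(0)=\operatorname{col}(u(0),0),\qquad \hat X=G(\xi), \tag{2}$$

with $\xi$ finite-dimensional. No derivative of $u$ or $y$ is measured.

Let $\mathcal E_\theta$ be the ring of smooth germs at $\theta\in\mathbb R^n$, and $\mathfrak m$ its maximal ideal. The *local algebra* of a smooth map $e$ at a zero $\theta$ is $\mathcal E_\theta/(e)$, where $(e)$ is the ideal generated by the components of $e$. Its dimension is the *multiplicity* of the zero. We use two standard consequences of Nakayama's lemma.

- The multiplicity is finite if and only if $\mathfrak m^j\subset(e)$ for some $j$. In that case $|e(\theta')|\ge c|\theta'-\theta|^j$ near $\theta$.
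- The multiplicity is at most $j$ if and only if $\dim\mathcal E_\theta/((e)+\mathfrak m^{j+1})\le j$. This is an open condition on the $j$-jet of $e$.

Repeated differentiation along (1) defines the smooth map

$$O_k(\theta,U):=\operatorname{col}\big(y_\theta(0),\dot y_\theta(0),\dots,y_\theta^{(k)}(0)\big).$$

**Assumption 1.** For every $(\theta,U)\in K_0\times\mathbb U$, the point $\theta$ is a zero of finite multiplicity of $O_k(\cdot,U)-O_k(\theta,U)$.

Multiplicity one is the usual rank condition. Unlike that condition, Assumption 1 allows singularities such as $x^2$ or $x^3$. Its genericity is proved in Subsection 2.6.

### 2.2. Three auxiliary lemmas

Put $\bar u=u(0)$ and $\tilde u=u-\bar u$. The maps built from $f$ below depend smoothly on $\bar u$, and this argument is omitted. A map has *order $M$* in some variables if its derivatives of order less than $M$ in those variables vanish where those variables are zero.

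**Lemma 1.** For every integer $M\ge0$ there are a filter $\dot\sigma=H(\sigma,\tilde u)$ and a smooth map $\phi(X,\sigma)$, with $\phi(X,0)=X$, such that

$$R(X,\sigma,\tilde u):=\frac{\partial\phi}{\partial X}f(X,\bar u+\tilde u)+\frac{\partial\phi}{\partial\sigma}H(\sigma,\tilde u)$$

has order $M$ in $(\sigma,\tilde u)$. Each entry of $H$ is a monomial in $\tilde u$ and the preceding entries of $\sigma$.

*Proof.* For $M=0$ take $\phi=X$ and no filter. Given a solution of order $M$, write $R$ as $\sum_{|\alpha|=M}(\sigma,\tilde u)^\alpha r_\alpha(X)$ plus a term of order $M+1$. Add the states $\dot\sigma_\alpha=(\sigma,\tilde u)^\alpha$ and replace $\phi$ by $\phi-\sum_\alpha\sigma_\alpha r_\alpha(\phi)$. The new residual is

$$\Big[R-\sum_\alpha(\sigma,\tilde u)^\alpha r_\alpha(\phi)\Big]-\sum_\alpha\sigma_\alpha\, r_\alpha'(\phi)\,R .$$

Since $\phi-X$ has order one, both terms have order $M+1$ in the enlarged variables. ∎

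For $D\ge1$, let $\mathcal G(\theta)$ be the column of monomials of degree less than $D$, with first entry $1$. Call a smooth map $e$ on $\mathbb R^n$ *$D$-finite* if it has finitely many zeros in $K_0$ and the entries of $\mathcal G$ span the product of its local algebras at these zeros. A finite-dimensional local algebra is determined by Taylor series. As $K_0$ is a ball, $D$-finiteness therefore depends only on the restriction of $e$ to $K_0$.

We use Malgrange's preparation theorem in the following form [12, Ch. IV]. *Let $\mathcal M$ be a finitely generated module over the smooth germs in $(\theta,q)$ at $(\theta_0,q_0)$. If $\mathcal M/(q-q_0)\mathcal M$ has finite real dimension, then $\mathcal M$ is finitely generated over the smooth germs in $q$ at $q_0$.*

**Lemma 2.** Let $E(\theta,p)$ be smooth, and let $P$ be the set of $p$ for which $E(\cdot,p)$ is $D$-finite. Then $P$ is open. For every smooth $h(\theta,p,\nu)$ there are smooth $a$ and $b$ such that

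$$h(\theta,p,\nu)=a(p,\nu)\mathcal G(\theta)+b(\theta,p,\nu)E(\theta,p) \tag{3}$$

for all $\theta\in K_0$, $p\in P$ and $\nu$.

*Proof.* It suffices to treat scalar $h$. Fix $q_0=(p_0,\nu_0)$ with $p_0\in P$. At each zero $\theta_0\in K_0$ of $E(\cdot,p_0)$, apply the preparation theorem to the germs at $(\theta_0,q_0)$ modulo $(E)$. The direct sum of these modules is finitely generated over the germs in $q=(p,\nu)$. By $D$-finiteness and Nakayama's lemma, the entries of $\mathcal G$ generate it. Hence (3) holds near all these zeros with one and the same $a$.

Near the other points of $K_0$ take $b=(h-a\mathcal G)E^\top/|E|^2$. A partition of unity in $\theta$ gives (3) on $K_0$ for $q$ near $q_0$.

Apply this local result to the monomials of degree $D$. For $p$ near $p_0$, induction on the degree shows that every polynomial is, on $K_0$, a combination of the entries of $\mathcal G$ modulo $E(\cdot,p)$. For such $p$, the zeros in $K_0$ have finite multiplicity, by the openness recalled above, and are thus finite in number. Polynomials span the product of their local algebras by Hermite interpolation. So $P$ is open. A partition of unity in $q$ now gives (3) globally. ∎

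We write $h\equiv h'$ when $h-h'=bE$ for $\theta\in K_0$, with $b$ smooth. On compact sets this implies $|h-h'|\le C|E|$.

Lemma 2 turns a differential equation that depends on $\theta$ into one for the coefficients of a polynomial. These coefficients could escape in finite time. The next lemma prevents this. Matrices $B$ are treated as Euclidean vectors.

**Lemma 3.** Let $P_1\subset P$ and $\mathcal N$ be compact, and fix $t_*$. Let $g(z,\theta,p,\nu)\in\mathbb R^n$ be smooth, and bounded whenever $(\theta,p,\nu)$ ranges over a compact set. Let $a$ be smooth with $g(B\mathcal G,\theta,p,\nu)\equiv a(B,p,\nu)\mathcal G$.

There are linear operators $\Gamma(t,p)$, smooth in $(t,p)$ and zero for $t\le t_*$, with the following properties. First, $(\Gamma B)\mathcal G\equiv0$ for all $B$ and $p\in P_1$. Second, the solution of

$$\dot B=a(B,p,\nu(t))-\Gamma(t,p)B,\qquad B(t_*)=0, \tag{4}$$

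exists for all $t\ge t_*$ and is bounded on bounded intervals, uniformly over constant $p\in P_1$ and measurable $\nu(\cdot)$ with values in $\mathcal N$.

*Proof.* For fixed $p\in P_1$, let $I(p)$ be the space of those $B$ with $B\mathcal G\equiv0$. For smooth $h:\mathbb R^n\to\mathbb R^n$, put

$$\|h\|_p:=\min\{|B|:\ h\equiv B\mathcal G\}.$$

This seminorm depends only on finitely many derivatives of $h$ at the zeros of $E(\cdot,p)$. It is therefore continuous on the Fréchet space $C^\infty(\mathbb R^n;\mathbb R^n)$. Lemma 2 gives $\sup_{p\in P_1}\|h\|_p<\infty$ for each $h$. By the Banach–Steinhaus theorem, this supremum is bounded on bounded subsets of $C^\infty$.

Let $z(t,\theta)$ solve $\dot z=g(z,\theta,p,\nu(t))$ with $z(t_*)=0$. For bounded $t$, the functions $z(t,\cdot)$ form a bounded subset of $C^\infty$. Hence $\|z(t,\cdot)\|_p\le\Lambda(t)$ for a nondecreasing $\Lambda$ independent of $p$ and $\nu$.

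If $\Gamma$ has the first property, then $d=B\mathcal G-z$ satisfies on $K_0$ a linear equation $\dot d=A(t,\theta)d+b(t,\theta)E$, with coefficients smooth in $\theta$ and $d(t_*)=0$. Variation of constants gives $d\equiv0$. As long as $B$ exists, it follows that

$$\operatorname{dist}(B(t),I(p))\le\Lambda(t). \tag{5}$$

Next, every $B_0\in I(p_0)$ extends to a smooth family in $I(p)$. Indeed, on $K_0$,

$$B_0\mathcal G=bE(\cdot,p_0)=bE(\cdot,p)+\sum_j(p-p_0)_jh_j(\cdot,p)$$

with $h_j$ smooth. If $h_j\equiv a_j(p)\mathcal G$, the required family is $B_0-\sum_j(p-p_0)_ja_j(p)$. Thus the orthogonal projector onto $I(p_0)$ extends to a smooth operator $\Pi_{p_0}(p)$ with $(\Pi_{p_0}(p)B)\mathcal G\equiv0$.

We construct $\Gamma$ on successive intervals $[t_i,t_{i+1}]$, starting from $t_1=t_*$. Write $\Lambda_i=\Lambda(t_i)$. Suppose that all solutions are uniformly bounded up to $t_i$ and satisfy $|B(t_i)|\le\Lambda_i+3$. Then $B(t_i)$ is Lipschitz in $p$, uniformly in $\nu$. By (5), the inequality

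$$|B(t_i)-\Pi(p)B(t_i)|\le\Lambda_i+1 \tag{6}$$

holds with $\Pi=\Pi_{p_0}$ for all $\nu$ and all $p\in P_1$ near $p_0$. A partition of unity gives one smooth $\Pi$ that satisfies (6) and $(\Pi B)\mathcal G\equiv0$ throughout $P_1$.

Let $A_i$ be the maximum of $|a|$ over $|B|\le\Lambda_i+5$, $p\in P_1$ and $\nu\in\mathcal N$. Put $t_{i+1}=t_i+(1+A_i)^{-1}$. On $[t_i,t_{i+1}]$ set $\Gamma=\rho_i(t)\Pi\Pi^\top$, where $\rho_i\ge0$ is smooth, is supported in the open interval, and has integral $\lambda=(\Lambda_i+3)^2$.

The transition operator of $\dot B=-\Gamma B$ has norm at most one, so $|B|\le\Lambda_i+4$ on this interval. Singular value decomposition gives $\|e^{-\lambda\Pi\Pi^\top}\Pi\|\le\lambda^{-1/2}$. With (6), this yields

$$|B(t_{i+1})|\le|e^{-\lambda\Pi\Pi^\top}B(t_i)|+1\le(\Lambda_i+1)+1+1 .$$

The induction continues. The step lengths are bounded below on bounded intervals, so $t_i\to\infty$. ∎

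### 2.3. System re-parametrization

**Proposition 1.** Under Assumption 1, for every integer $r\ge1$ there are a $C^r$ filter of the form (2), a $C^r$ matrix function $\Phi(\xi)$ and a smooth vector function $\mathcal A(\theta)$, with first entry $1$, such that

$$X(t)=\Phi(\xi(t))\,\mathcal A(\theta_*)\qquad\text{for all }\theta_*\in K_0,\ u\in\mathcal U,\ t\ge0. \tag{7}$$

On bounded intervals $\xi$ is bounded, uniformly in $\theta_*$ and $u$. Moreover, define

$$J_t(\theta):=\int_0^t|y-S\Phi(\xi)\mathcal A(\theta)|^2\,dt'.$$

For every $T$ there is $C_T$, independent of $\theta_*$ and $u$, such that

$$|X_\theta(t)-\Phi(\xi(t))\mathcal A(\theta)|\le C_T\,J_t(\theta)^{1/2},\qquad \theta\in K_0,\ t\le T. \tag{8}$$

*Proof.* **Step 1: expansions.** Each map $O_k(\theta_*,U)-O_k(\cdot,U)$ with $(\theta_*,U)\in K_0\times\mathbb U$ is $D$-finite for some $D$, by Assumption 1 and Hermite interpolation. By the openness in Lemma 2 and compactness, one $D$ serves for all of them. This fixes $\mathcal G$.

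Apply Lemma 1 with

$$M=(2k+2)r+1,\qquad \sigma(0)=0.$$

On $[0,t_0]$, the signals $y$ and $\sigma$ are uniformly bounded in $C^{k+1}$. Choose $C_0$ such that $|(\sigma,\tilde u)|\le(C_0-1)t$ there.

By the inverse function theorem there is a smooth $\psi$ with $\psi(\phi(X,\sigma),\sigma)=X$ for $X\in K$, $|\bar u|\le L$ and small $\sigma$. For small $t$, the signal $z_\theta=\phi(X_\theta,\sigma)$ satisfies

$$\dot z_\theta=Q(z_\theta,\sigma,\tilde u),\qquad z_\theta(0)=\theta,\qquad X_\theta=\psi(z_\theta,\sigma), \tag{9}$$

where $Q(z,\sigma,\tilde u):=R(\psi(z,\sigma),\sigma,\tilde u)$ has order $M$ in $(\sigma,\tilde u)$.

We shall represent $z_\theta$ as $\theta+\chi\mathcal G(\theta)$, with $\chi$ a matrix state. Put $\omega=(\sigma,\chi)$. Taylor's formula gives, with smooth coefficients,

$$\psi(\theta+\chi\mathcal G,\sigma)=\sum_{|\alpha|<M}\omega^\alpha\psi_\alpha(\theta)+\sum_{|\alpha|=M}\omega^\alpha\psi_\alpha(\theta,\omega),$$

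$$Q(\theta+\chi\mathcal G,\sigma,\tilde u)=\sum_{|\alpha|=M}(\sigma,\tilde u)^\alpha Q_\alpha(\theta,\omega,\tilde u).$$

Let $\mathcal A$ be the column formed by $\mathcal G$ followed by all $\psi_\alpha$ with $|\alpha|<M$. The sum over $|\alpha|<M$ equals $\Phi_0(\omega)\mathcal A(\theta)$, with $\Phi_0$ polynomial.

**Step 2: the equations supplied by the data.** For a matrix $V$, put $p=(V,\bar u)$ and $E(\theta,p)=V\mathcal A(\theta)$. Let $e_1$ be the first unit vector. Let $V_0$ stack the derivatives of orders $0,\dots,k$ at $t=0$ of

$$y(t)e_1^\top-S\Phi_0(\sigma(t),0).$$

By (9), $X_\theta=\Phi_0(\sigma,0)\mathcal A(\theta)+O(t^M)$. Since $M>k$,

$$V_0\mathcal A(\theta)=O_k(\theta_*,U)-O_k(\theta,U),\qquad\theta\in K_0.$$

Let $P_0$ be the closure of the set of all pairs $(V_0,\bar u)$ so obtained. It is compact. An identity of the last form holds at each of its points, because $K_0\times\mathbb U$ is compact. Hence $P_0$ lies in the open set $P$ of Lemma 2. Choose a compact neighbourhood $P_1\subset P$ of $P_0$.

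Lemma 2 provides smooth, compactly supported $a_\alpha$ and $b_\alpha$, for $|\alpha|=M$, such that

$$Q_\alpha\equiv a_\alpha(p,\omega,\tilde u)\mathcal G,\qquad \psi_\alpha\equiv b_\alpha(p,\omega)\mathcal G \tag{10}$$

whenever $p\in P_1$, $|\omega|\le1$ and $|\tilde u|\le1$.

Let $\tau>0$ be small. Take a smooth $\beta:\mathbb R\to[0,1]$ equal to one on $(-\infty,\tau]$ and to zero on $[2\tau,\infty)$. Define

$$\pi(s)=\operatorname{col}\Big(1,s,\dots,\frac{s^k}{k!}\Big),\qquad \Delta(s)=\Big(\int_0^s\beta\pi\pi^\top\Big)^{-1}\otimes I,\qquad \mathcal L_tw=\Delta(t)\int_0^t\beta\,\pi\otimes w .$$

If $w$ is a polynomial of degree at most $k$, then $\mathcal L_tw$ stacks its derivatives at zero. For $t\le3\tau\le1$, the weight $\beta$ equals one on $[0,t/3]$. Rescaling $[0,t]$ to $[0,1]$ therefore gives

$$|\mathcal L_tw|\le Ct^{-k-1/2}\|w\|_{L^2(0,t)}, \tag{11}$$

with $C$ independent of $\tau$.

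**Step 3: the filter for small times.** Let $\kappa$ denote a smooth cutoff equal to one on the ball of radius $C_0$ and to zero outside that of radius $2C_0$. Store $\bar u$ in a constant state, and start the following states from zero:

$$\begin{aligned}
\dot s&=1,\qquad \dot\sigma=H(\sigma,\tilde u),\\
\dot\chi&=\kappa\big((\sigma,\tilde u)/s\big)\sum_{|\alpha|=M}(\sigma,\tilde u)^\alpha a_\alpha(p,\omega,\tilde u),\\
\dot W&=\beta(s)\,\pi(s)\otimes\big(ye_1^\top-S\Phi_1\big).
\end{aligned} \tag{12}$$

Here

$$p=(\Delta(s)W,\bar u),\qquad \Phi_1=\Phi_0(\omega)+\kappa(\omega/s)\sum_{|\alpha|=M}\omega^\alpha\,[\,b_\alpha(p,\omega)\ \ 0\,].$$

The two terms containing $\kappa$ are defined to be zero for $s\le0$.

We check that these terms are $C^r$. They are smooth for $s>0$. A derivative of order $j$ of $\kappa(v/s)v^\alpha$ is $O(s^{M-j})$. For $s\le\tau$, the entries of $\Delta(s)$ are constant multiples of $s^{-i}$ with $i\le2k+1$. All derivatives of $a_\alpha$ and $b_\alpha$ are bounded. Consequently, every derivative of order $j\le r$ of either term is

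$$O\big(s^{M-(2k+2)j}\big)=O(s)\qquad\text{as }s\downarrow0,$$

locally uniformly in the other states and in $u$. The extension by zero is thus $C^r$.

Solutions of (12) exist for all time. Indeed, the $\sigma$-equation is triangular, $\dot\chi$ is bounded, and the dependence of $\dot W$ on $W$ is through bounded functions.

With constants independent of $\tau$, we have $|\chi|\le Ct^{M+1}$ and $\Phi_1=\Phi_0(\sigma,0)+O(t^M)$. So $ye_1^\top-S\Phi_1$ differs by $O(t^{k+1})$ from the polynomial of degree $k$ with derivatives $V_0$ at zero. By (11),

$$|\Delta(t)W(t)-V_0|\le Ct,\qquad 0<t\le3\tau .$$

Now fix $\tau\le t_0/3$ so small that, on $(0,3\tau]$, both cutoffs equal one, $p\in P_1$, and (9) and (10) apply. Note that $p$ is constant for $t\ge2\tau$.

**Step 4: the filter for all times.** Let $\gamma(s)$ be smooth, zero for $s\le2\tau$ and one for $s\ge3\tau$. The signal

$$\nu=(\nu_1,\nu_2,\nu_3,u):=\big(\gamma'\Phi_1,\ (1-\gamma)\Phi_1,\ \gamma,\ u\big)$$

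stays in a fixed compact set. Put

$$g(z,\theta,p,\nu)=\nu_1\mathcal A(\theta)+\nu_3f\big(\nu_2\mathcal A(\theta)+z,\,u\big).$$

Apply Lemma 2 separately to $\mathcal A$ and to $f(\nu_2\mathcal A+B\mathcal G,u)$. This gives a map $a$ as in Lemma 3 that vanishes when $\nu_1=0$ and $\nu_3=0$. Extend it to all $p$ by a cutoff equal to one on $P_1$. With $\Gamma$ from Lemma 3 for $t_*=2\tau$, complete the filter by

$$\dot B=a(B,p,\nu)-\Gamma(s,p)B,\qquad B(0)=0,\qquad \Phi:=(1-\gamma)\Phi_1+[\,B\ \ 0\,].$$

The new vector field vanishes for $s\le2\tau$, so it is smooth. Lemma 3 gives global existence and the uniform bounds on bounded intervals.

**Step 5: proof of (8).** Let $\theta\in K_0$. Since $\Phi=\Phi_1$ wherever $\beta\ne0$,

$$E(\theta,p(t))=\mathcal L_t\big(y-S\Phi\mathcal A(\theta)\big).$$

From (11) we obtain

$$t^M|E(\theta,p(t))|\le CJ_t(\theta)^{1/2}\quad(t\le3\tau),\qquad |E(\theta,p(t))|\le CJ_t(\theta)^{1/2}\quad(t\ge2\tau). \tag{13}$$

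On $[0,3\tau]$, equations (9), (10) and (12) show that $d_1=z_\theta-\theta-\chi\mathcal G(\theta)$ satisfies

$$|\dot d_1|\le C|d_1|+Ct^M|E|,\qquad d_1(0)=0.$$

As $J_t$ is nondecreasing in $t$, Gronwall's inequality gives $|d_1|\le CJ_t^{1/2}$. Using (10) once more,

$$|X_\theta-\Phi_1\mathcal A(\theta)|\le C|d_1|+Ct^M|E|\le CJ_t^{1/2},\qquad t\le3\tau. \tag{14}$$

For $t\ge2\tau$ put $d_2=\gamma X_\theta-B\mathcal G(\theta)$. Then $d_2(2\tau)=0$ and

$$X_\theta-\Phi\mathcal A=(1-\gamma)(X_\theta-\Phi_1\mathcal A)+d_2,$$

$$\dot d_2=\gamma'(X_\theta-\Phi_1\mathcal A)+\gamma\big[f(X_\theta,u)-f(\Phi\mathcal A,u)\big]+O(|E|).$$

Both $\gamma'$ and $1-\gamma$ vanish after $3\tau$. Hence (13) and (14) give $|\dot d_2|\le C(|d_2|+J_t^{1/2})$ on bounded intervals. Gronwall's inequality proves (8).

**Step 6: proof of (7).** Suppose $y_\theta=y$, as is the case for $\theta=\theta_*$. Then (8) gives $\frac{d}{dt}J_t(\theta)\le C_T^2J_t(\theta)$ on $[0,T]$. Since $J_0=0$, it follows that $J_t(\theta)=0$ for all $t$. Now (7) follows from (8). ∎

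### 2.4. Consistent parameter estimation

With $\eta:=\mathcal A(\theta_*)$, Proposition 1 gives the linear regression $y=S\Phi(\xi)\eta$. Define the set of initial states compatible with the data,

$$Z:=\{\theta\in K_0:\ y_\theta(t)=y(t)\text{ for all }t\ge0\}.$$

Choose a smooth nondecreasing $\Lambda(t)\ge e^t$ that bounds $|\Phi(\xi(t))|$ for all admissible data. Consider the estimator

$$\dot\Omega=(ye_1^\top-S\Phi)^\top(ye_1^\top-S\Phi),\qquad\Omega(0)=0,$$

$$\hat\eta=\frac{\int_{K_0}\mathcal A\,\exp(-e^{\Lambda(s)}\mathcal A^\top\Omega\mathcal A)\,d\theta}{\int_{K_0}\exp(-e^{\Lambda(s)}\mathcal A^\top\Omega\mathcal A)\,d\theta}. \tag{15}$$

The estimate $\hat\eta$ is a smooth function of $(s,\Omega,\bar u)$, and $\mathcal A^\top\Omega(t)\mathcal A=J_t$.

**Proposition 2.** Under Assumption 1, for all $\theta_*\in K_0$ and $u\in\mathcal U$, the set $Z$ is finite and $\hat X=\Phi(\xi)\hat\eta$ satisfies

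$$|\hat X(t)-X(t)|\le\max_{\theta\in Z}|X_\theta(t)-X(t)|+O(e^{-t}). \tag{16}$$

If $Z=\{\theta_*\}$, then also $\hat\eta-\eta=O(e^{-t})$. The constants may depend on $\theta_*$ and $u$.

*Proof.* By (8) and Step 6, $\theta\in Z$ if and only if $J_t(\theta)=0$ for all $t$. In that case $X_\theta=\Phi\mathcal A(\theta)$. By (13), the points of $Z$ are zeros of the $D$-finite map $E(\cdot,p(2\tau))$. So $Z$ is finite, and $J_{2\tau}\ge c\operatorname{dist}(\cdot,Z)^{2j}$ near $Z$ for some $j$.

Outside a neighbourhood of $Z$, compactness and monotonicity in $t$ give a time after which $J_t$ has a positive lower bound. For large $t$ and all $\theta\in K_0$ we thus have

$$c\operatorname{dist}(\theta,Z)^{2j}\le J_t(\theta)\le C\Lambda(t)^3|\theta-\theta_*|^2,$$

where the upper bound follows from (7).

The denominator in (15) is therefore at least $c(e^\Lambda\Lambda^3)^{-n/2}$. The normalized weight of the set $\{\operatorname{dist}(\theta,Z)>\Lambda^{-2}\}$ is at most

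$$C(e^\Lambda\Lambda^3)^{n/2}\exp\big(-c\,e^\Lambda\Lambda^{-4j}\big)=O(\Lambda^{-2}).$$

Hence $\hat\eta$ lies within $O(\Lambda^{-2})$ of the convex hull of $\mathcal A(Z)$. Multiplication by $\Phi$ gives (16). ∎

### 2.5. Main result

Call (1) *detectable under $u$* if any two solutions issued from $K_0$ with identical outputs are asymptotic to each other.

**Theorem.** Let Assumption 1 hold and let $r\ge1$ be an integer.

**(i)** There is a $C^r$ filter (2) such that, for all $\theta_*\in K_0$ and $u\in\mathcal U$, we have $X=\Phi(\xi)\eta$ on $[0,\infty)$. Here $\Phi$ is $C^r$ and $\eta$ is a constant vector, depending smoothly on $(\theta_*,u(0))$.

**(ii)** There is one $C^r$ observer (2) such that, for each $u\in\mathcal U$, we have $\hat X-X\to0$ for all $\theta_*\in K_0$ if and only if (1) is detectable under $u$. The convergence is exponential whenever the output determines $\theta_*$ in $K_0$.

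**(iii)** Let $\mathcal U'\subset\mathcal U$. Suppose there are $T,\delta>0$ such that

$$\int_0^T|y_\theta-y_{\theta'}|^2dt\ge\delta|\theta-\theta'|^2\qquad\text{for all }\theta,\theta'\in K_0,\ u\in\mathcal U'. \tag{17}$$

Then, for every $T'>T$, there is a $C^r$ observer (2) whose state is uniformly bounded over $K_0\times\mathcal U'$ and which gives $\hat X(t)=X(t)$ for $t\ge T'$. Conversely, if a locally Lipschitz observer has these two properties, then (17) holds with $T=T'$ and some $\delta>0$.

*Proof.* Part (i) is Proposition 1. Sufficiency in (ii), and the rate, follow from (16). Necessity holds for any observer, because identical data produce identical estimates.

For (iii), inequalities (8) and (17) give $\delta_1>0$ such that

$$J_t(\theta_*)=0,\qquad J_t(\theta)\ge\delta_1|\theta-\theta_*|^2\quad(\theta\in K_0,\ t\ge T).$$

Consider all triples $(\Omega,\bar u,\theta_*)$ for which $\mathcal A^\top\Omega\mathcal A$ has these two properties, where $|\bar u|\le L$, $\theta_*\in K_0$, and $\Omega$ is positive semidefinite and obeys the bound valid on $[0,T']$. They form a compact set, which is the graph of a continuous function $(\Omega,\bar u)\mapsto\theta_*$.

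At $\theta_*$ the gradient of $\mathcal A^\top\Omega\mathcal A$ vanishes. Its Hessian is at least $2\delta_1I$. This also holds on the boundary of $K_0$, since a quadratic inequality on an open half-space extends to all directions. The implicit function theorem therefore extends the function smoothly near each point. A partition of unity gives a global smooth extension $\Theta$.

Thus $X^\circ:=\Phi(\xi)\mathcal A(\Theta(\Omega,\bar u))$ equals $X$ on $[T,T']$. Multiply the vector field of $(\xi,\Omega)$ by a compactly supported cutoff equal to one on all states reached up to time $T'$. These states are then uniformly bounded.

Add a bounded, nondecreasing clock $\varsigma$, generated by a smooth scalar equation, with $\varsigma=t$ up to $T'$. Let $\mu(\varsigma)$ be smooth, zero for $\varsigma\le T$ and one for $\varsigma\ge T'$. Set

$$\dot{\hat X}=\mu'X^\circ+\mu f\big((1-\mu)X^\circ+\hat X,\,u\big),\qquad\hat X(0)=0.$$

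The unique solution is $\hat X=\mu X$, which proves sufficiency.

For the converse, Gronwall's inequality for the plant and for the observer gives

$$|\theta-\theta'|\le C_1|X_\theta(T')-X_{\theta'}(T')|\le C_2|\xi_\theta(T')-\xi_{\theta'}(T')|\le C_3\int_0^{T'}|y_\theta-y_{\theta'}|\,dt .$$

The Cauchy–Schwarz inequality yields (17). ∎

### 2.6. On the genericity of Assumption 1

**Proposition 3.** Let $k=n-1$, and fix any $K_0$ and $\mathbb U$. Assumption 1 holds for an open and dense set of maps $f$, in the topology of uniform convergence of all derivatives on compact sets. The same is true among input-affine systems. One output suffices, whatever the number of inputs.

*Proof.* Having multiplicity at most $j$ is an open condition jointly in $(\theta,U,f)$. Openness in $f$ follows from the compactness of $K_0\times\mathbb U$.

For density, first approximate $f$ by a polynomial, affine in $u$ if $f$ is. Take $d\ge2$ larger than its degree in $X$. Choose linear coordinates $\zeta$ in which the first output is $y_1=\sum_i2^i\zeta_i$. Add to the vector field the term

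$$\varepsilon\operatorname{col}(\zeta_1^d,\dots,\zeta_n^d),\qquad\varepsilon\ne0.$$

By induction, for every $U$, the derivative $y_1^{(j)}$ is a polynomial in $\zeta$ whose leading form is a nonzero constant times

$$\sum_i2^i\zeta_i\,(\zeta_i^{d-1})^j .$$

Suppose that these forms vanish at $\zeta\in\mathbb C^n$ for $j=0,\dots,n-1$. Group the indices according to the value of $\zeta_i^{d-1}$. The Vandermonde determinant shows that $\sum2^i\zeta_i=0$ over each group. Within a group the $\zeta_i$ have equal moduli, and the largest weight exceeds the sum of the others. Hence $\zeta=0$.

Every complex fibre of $O_{n-1}(\cdot,U)$ is consequently bounded, and a bounded algebraic set is finite. By the Nullstellensatz, the ideal defining the fibre contains a nonzero polynomial in each single coordinate. Every real zero therefore has finite multiplicity. Letting $\varepsilon\to0$ proves density. ∎

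In particular, $\mathbb U$ may contain all vectors allowed by the bound $L$. For a generic system, part (i) of the Theorem then involves no excitation condition at all.

## 3. Discussion

**R1.** Neither assumption of [1] is imposed, and the regression is always linear. Part (ii) carries the sufficiency of observability, known for state-affine systems [3], over to generic systems in the semiglobal setting. The Theorem does not contain the result of [1]. That result is global, allows any initial observer state, and covers some systems that violate Assumption 1.

**R2.** The prescribed initialization cannot be avoided under our hypotheses. Take $\dot x=0$, $\dot y=ux$, with $u=1$ on $[0,t_0]$ and $u=0$ afterwards. Assumption 1 and (17) hold. There are uncountably many solutions with different $x$ and the same $y(t_0)$.

For each of them, a locally Lipschitz observer maps a nonempty open set of initial states onto an open set at time $t_0$. Two of these open sets must meet. The corresponding estimates coincide from $t_0$ on, so they cannot both converge. Convergence from an open set of initial observer states is thus impossible.

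**R3.** The observers contain no delay, jump or discontinuity. On a bounded interval, a small measurement error changes the estimate by at most a constant times the $L^1$ norm of that error. As in [1], open-loop integration is used, and no robustness over an infinite horizon is claimed.

**R4.** The Theorem is an existence result. The dimension produced by Lemma 1 grows very quickly with $r$ and $k$, and the maps of Lemmas 2 and 3 are not given in closed form.

## 4. Limits of the Re-parametrization

By a *re-parametrization of class $C^r$ and order $N$* we mean $C^r$ maps $F$ and $\Psi$ such that

$$\dot\xi=F(\xi,y,u),\qquad \xi\in\mathbb R^N,\qquad x(t)=\Psi(\xi(t),y(t),\theta_*,u(0))$$

for all $\theta_*\in K_0$, $u\in\mathcal U$ and $t\ge0$, where $\xi(0)$ depends only on $y(0)$ and $u(0)$. This covers Proposition 1 and the constructions of [1, 2, 4]. Below, $K_0$ is the unit disc, $k=L=1$, $\mathbb U=[-1,1]$, and $K$ contains all solutions from $K_0$ with $|u|\le1$.

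**Proposition 4.**

**(C1)** The system $\dot y=x$, $\dot x=-y-x+2\tanh x+u$ satisfies Assumption 1. Every re-parametrization of class $C^r$ and order $N$ has $r\le4N+5$. In particular, none is $C^\infty$.

**(C2)** The system $\dot y=0$, $\dot x=-x+2\tanh x+u$ has no $C^1$ re-parametrization. Hence Assumption 1 cannot simply be deleted.

**(C3)** The system $\dot y=x^2-y+u$, $\dot x=x-x^3$ satisfies Assumption 1. Every $C^1$ re-parametrization has an unbounded trajectory $\xi$.

*Proof.* (C1) Here $O_1=(y,x)$. Suppose $r\ge4N+6$. Fix $y(0)=u(0)=0$, which fixes $\xi(0)=\xi_0$, and let $x(0)=x_0\in(-1,1)$. Put $w=x-\Psi(\xi,y,\theta_*,0)$. Let $A_0$ be the vector field of $(\xi,y,x)$ at $u=0$, and let $A_1$ be its derivative with respect to $u$ at $u=0$.

If $v$ is smooth, bounded and zero near $t=0$, then $\varepsilon v\in\mathcal U$ for small $\varepsilon$. So $w(t)$ and its first $r$ derivatives in $\varepsilon$ vanish at $\varepsilon=0$. These derivatives are given by variational equations, and are continuous in $v$ under bounded almost-everywhere convergence. They therefore also vanish for piecewise constant $v$, with $\xi_0$ kept fixed.

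Apply constant inputs $u_1,\dots,u_\ell$ for durations $t_1,\dots,t_\ell$, where $2\ell\le r$. Differentiate the final value of $w$ at zero, once in every $t_i$ and once in any chosen subset of the $u_i$. This shows that

$$A_{i_1}\cdots A_{i_\ell}w=0\quad\text{at }(\xi_0,0,x_0),\qquad i_1,\dots,i_\ell\in\{0,1\}.$$

Hence $(\operatorname{ad}_{A_1}^jA_0)w=0$ at that point for $j\le2N+2$. By induction, for $j\ge2$,

$$\operatorname{ad}_{A_1}^jA_0=\big(\alpha_j(\xi,y)+x\beta_j(\xi,y)\big)\cdot\partial_\xi+2\tanh^{(j)}(x)\,\partial_x .$$

The $2N+1$ vectors $(\alpha_j,\beta_j)(\xi_0,0)\in\mathbb R^{2N}$, $j=2,\dots,2N+2$, satisfy a nontrivial linear relation. Its coefficients $c_j$ do not depend on $x_0$. As $\partial_xw=1$, we obtain $\sum_jc_j\tanh^{(j)}(x_0)=0$ on $(-1,1)$. This is impossible, because $\tanh^{(j)}$ is a polynomial of degree $j+1$ in $\tanh$.

(C2) This is the classical obstruction to a Lie–Scheffers superposition rule. Take $y(0)=0$ and $u=0$ on $[0,t_0]$. Since the functions $\tanh^{(j)}$ are linearly independent on every interval, we can choose $N+1$ solutions $x_i$ such that the vectors $(\tanh^{(j)}x_i(t_0))_i$, $j\ge2$, span $\mathbb R^{N+1}$.

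The system formed by these $N+1$ copies satisfies the Lie algebra rank condition. Its reachable set therefore has nonempty interior [13]. However, all copies produce the same $\xi$. The reachable set thus lies in a $C^1$ image of $\mathbb R^N$, which has measure zero.

(C3) The multiplicities of $O_1=(y,x^2-y+u)$ are at most two. Take $u=0$ and $y(0)=0$. The solutions with $x(0)=\pm\varepsilon$ have the same output, hence the same $\xi$. Subtract their representations, divide by $2\varepsilon$ and let $\varepsilon\to0$. Along the zero solution of the plant, the derivative of $\Psi$ with respect to $x(0)$ equals $e^t$. This derivative is continuous, so $\xi$ is unbounded. ∎

## 5. Application to Three Examples

Throughout this section, $\theta_*\in K_0$ and $u\in\mathcal U$.

### 5.1. Mechanical systems

With position $y$, momentum $x$ and inertia matrix $\mathsf M(y)>0$, consider

$$\dot y=\mathsf M^{-1}(y)x,\qquad\dot x=f_x(x,y,u).$$

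The smooth map $f_x$ may contain arbitrary Coriolis, friction and actuation terms. The map $O_1=(y,\mathsf M^{-1}(y)x)$ is a diffeomorphism, so Assumption 1 holds. Taylor's formula gives

$$\|y_\theta-y_{\theta'}\|_{L^2(0,T)}\ge(cT^{3/2}-CT^{5/2})|\theta-\theta'|.$$

Thus (17) holds on all of $\mathcal U$ for every small $T$. A bounded $C^r$ observer recovers the momentum exactly after any prescribed positive time. The partial linearizability required in [1] is not needed.

### 5.2. A system with unobservable linearization

Consider

$$\dot y=x_1,\qquad \dot x_1=x_2^3,\qquad \dot x_2=g(x,y,u).$$

The case $g=1+u$ is immersed into state-affine form in [4]. For any smooth $g$, the map $O_2=(y,x_1,x_2^3)$ is injective and has multiplicity at most three. The observer of part (ii) converges exponentially, even along trajectories with $x_2\equiv0$.

### 5.3. A system that is excited late

Let $\dot y=x^2+ux-y$ and $\dot x=g(x,y,u)$, with $x$ scalar and $g$ smooth and odd in $x$. Assumption 1 holds with $k=1$. Suppose that $u=0$ on $[0,t_0]$, so that the sign of $x$ is initially unobservable.

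The only possible competitor of the true solution is $(-x,y)$. It is compatible with the data only if $ux=0$ almost everywhere. A solution with $x(0)\ne0$ never reaches $x=0$. The observer of part (ii) therefore converges exponentially whenever $u\neq0$ on some set of positive measure, however small and however late.

## 6. Conclusions

With known bounds and a prescribed initialization, a generic nonlinear system admits an exact, finite-dimensional, linear re-parametrization of any finite smoothness. Detectability is then necessary and sufficient for asymptotic observation. Inequality (17) is necessary and sufficient for uniformly bounded observation in finite time.

Three questions remain open.

- What is the least order of a $C^r$ re-parametrization? The lower bound in (C1) is far below the order constructed here.
- Can the observer of part (ii) have a bounded state? By (C3), it would have to dispense with an exact re-parametrization.
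- Which condition is necessary and sufficient for a re-parametrization? It must cover both Assumption 1 and the PDE of [1].
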